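# The Optimal Trade-off Between Attack Radius and Number of Experts in One-Stage Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Learning-to-Defer (L2D) system either predicts or routes its input to one of $J$ experts, and an adversary who perturbs the input can steer that choice. Existing guarantees concern an upper bound on the worst-case cost and contain minimizability gaps that need not vanish. We determine how close tractable training can come to the best robust policy. One convex surrogate, trained at radius $\gamma$, yields a policy whose worst-case risk is $O(J^{1/k})$ times the optimal risk at radius $(4k-2)\gamma$. This holds for all $k$ at once, on every metric space, for classification and regression. The exponent is optimal. For fixed $k$ and any benchmark radius below $4k\gamma$, every convex surrogate that respects the isometries of the input space loses a factor $\Omega(J^{1/k}/\log^3J)$, and doing better by any algorithm is as hard as Unique Games. For a constant factor, it is necessary and sufficient to enlarge the benchmark radius by a factor of order $\log J$.

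## 1 INTRODUCTION

Learning-to-Defer lets a model hand difficult inputs to experts (Madras et al., 2018; Mozannar and Sontag, 2020). On clean data, convex surrogates recover the optimal policy however many experts are available. Under attack, decisions at nearby inputs are coupled, because an example pays for the most expensive action that the adversary can trigger near it.

Montreuil et al. (2025b) began the study of this problem in the *one-stage* setting, where prediction and routing are learned together. They replace the largest reachable cost by the sum of all reachable costs, called the *outcome-wise* loss, and give consistency bounds for that loss. Two questions remain open. First, the outcome-wise loss can exceed the cost actually paid by a factor equal to the number of actions, so it is unclear what it guarantees for that cost. Second, the bounds contain minimizability gaps, which under attack need not vanish even over all measurable functions (Remark 1). It is thus unknown how close any tractable method comes to the best robust policy.

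We show that the answer depends sharply on the benchmark. Say that a method has *factor $C$ at slack $\Gamma$* if its risk at radius $\gamma$ is at most $C$ times the optimal risk at radius $\Gamma\gamma$. We make three contributions.

1. We construct attacks that exploit convexity itself. For $\Gamma<4k$, every invariant convex surrogate has factor $\Omega_k(J^{1/k}/\log^3J)$, whatever its score dimension and decision rule (Theorem 4.5).
2. We extend this bound to all polynomial-time algorithms by a reduction from Unique Games (Theorem 4.6).
3. We give a convex outcome-wise surrogate with factor $O(J^{1/k})$ at slack $4k-2$. The bound has no minimizability gap and does not depend on the input dimension or the number of classes (Theorems 5.2 and 5.4).

Up to logarithms, the best factor is therefore $J$ at slack 2, $\sqrt J$ at slack 6, $J^{1/3}$ at slack 10, and so on. A suitably normalized outcome-wise loss attains all of these at once.

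## 2 RELATED WORK

**One-Stage L2D.** Consistent surrogates for clean inputs were given by Mozannar and Sontag (2020) for one expert, and by Verma et al. (2023) and Mao et al. (2024a) for several. Mao et al. (2024b) treat regression. Montreuil et al. (2026) obtain a calibration constant independent of $J$ at fixed per-expert weight. These analyses are pointwise in the input and do not extend to attacks.

**Robustness in L2D and Classification.** The closest works are Montreuil et al. (2025a,b), on the two-stage and one-stage settings. We take from them the idea of running one attack per outcome. In binary classification, convex margin losses are not adversarially consistent (Meunier et al., 2022). Frank and Niles-Weed (2023) characterize the consistent losses, and Frank (2025) gives rates. For the $K$-class 0–1 loss, a linear program (Dai et al., 2023) is within a factor $2-2/K$ of the optimal risk (Zhang et al., 2026). With experts, this constant becomes nearly linear in $J$. Comparison with a larger radius comes from tolerant robust learning (Ashtiani et al., 2023), which studies sample complexity. Lange et al. (2026) combine an oscillation constraint with a random threshold for binary Gaussian data.

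**Rounding and Hardness.** Our decision rule is the rounding of Kleinberg and Tardos (2002) in its exponential-clock form (Buchbinder et al., 2013). Sums of costs of reachable labels are a case of submodular cost allocation (Chekuri and Ene, 2011). Exponentially decaying weights, and trade-offs of the form $N^{1/k}$, are familiar from low-diameter decompositions (Linial and Saks, 1993; Miller et al., 2013). Our lower bounds use symmetry gaps (Vondrák, 2013), a step modeled on round elimination (Brandt et al., 2016), and the conversion of gap instances into Unique Games reductions (Kumar et al., 2011). The main new ingredient is a gap instance that survives a large difference between the two radii with the optimal number of experts.

## 3 PRELIMINARIES

**Task and data.** Inputs lie in a metric space $(\mathcal X,d)$, for example a subset of $\mathbb R^d$ with an $\ell_p$ norm. An example consists of an input $x$, a target $y\in\mathcal Z$ and the answers of $J$ fixed experts. The action set is $\mathcal A=\mathcal Z\sqcup[J]$: output a prediction or defer to an expert. Each example determines a cost function $c:\mathcal A\to[0,1]$. A prediction $z$ costs $c(z)=L(z,y)$, and $c(j)$ is the loss of expert $j$ plus any fee. A *policy* is a map $h:\mathcal X\to\mathcal A$.

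**Classification and regression L2D.** In classification, $\mathcal Z=[K]$ and $L$ is the 0–1 loss. In regression, $\mathcal Z\subseteq\mathbb R^m$ is convex, and $L$ is continuous and convex in the prediction. A policy is then the same as a predictor–rejector pair.

**Robustness.** Let $B(x,\gamma)$ be the open ball in $\mathcal X$. The *adversarial deferral risk* and its Bayes value are
$$\mathcal E_\gamma(h)=\mathbb E\sup_{x'\in B(x,\gamma)}c(h(x')),\qquad \mathcal E^B_\gamma=\inf_h\mathcal E_\gamma(h).$$
Suprema over open balls are lower semicontinuous in $x$, so policies and scores need no regularity. For a surrogate $\Phi(g,x,c)$ of a score function $g$, write $\mathcal E_\Phi(g)$ for its expectation and $\mathcal E^*_\Phi$ for the infimum over all $g$. Logarithms are natural.

**Remark 1.** Take two equally likely inputs with different labels, intersecting balls and experts of cost 1. Each input alone admits zero loss, but every policy has risk at least $1/2$. So the minimizability gap over all functions is at least $1/2$, for both the worst-case and the outcome-wise loss.

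## 4 ATTACKING CONVEX AND EFFICIENT TRAINING

### 4.1 Symmetry Attacks

Our hard inputs are $q\times J$ matrices $x$ with rows $x^1,\dots,x^q$. Each row recommends an expert, and all rows but one give safe advice even after a large perturbation. Always following the first row is thus a good policy. Convex training, however, can always return a policy that treats the rows alike, and we arrange that a small perturbation defeats every such policy.

**Definition 4.1 (Obstruction).** Consider the following data:

- a set $\Omega\subseteq\mathbb R^J$ with $t\Omega\subseteq\Omega$ for $t\in[0,1]$, and a map $\chi:\Omega\to[J]$;
- a set $\mathcal X\subseteq\Omega^q$ closed under row permutations, with the entrywise $\ell_\infty$ metric, and a radius $\gamma$;
- a law of $(x,T)\in\mathcal X\times2^{[J]}$ invariant under row permutations of $x$, with costs $c(j)=\mathbf 1\{j\in T\}$.

Row $s$ is *safe* if $\chi(v)\notin T$ for every $v\in\Omega$ with $\|v-x^s\|_\infty<\Gamma\gamma$. The data form a *$(q,\alpha,\Gamma)$-obstruction* if

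(i) almost surely, at most one row is unsafe; and

(ii) every $h:\mathcal X\to[J]$ invariant under row permutations has $\mathcal E_\gamma(h)\ge\alpha$.

The obstruction is *finite* if $\mathcal X$ is finite.

By (i) and invariance, the policy $x\mapsto\chi(x^1)$ has risk at most $1/q$ at radius $\Gamma\gamma$. Below, $J\ge3$ and $c_0,c_1,c_2$ are small positive universal constants.

**Proposition 4.2 (Sharp Obstruction).** Let $k\ge1$ be an integer. If $q=\lfloor c_1J^{1/k}/(k^5\log^3J)\rfloor\ge2$, there is a finite $(q,\,2^{-19}k^{-4},\,4k-1)$-obstruction.

**Proposition 4.3 (Euclidean Obstruction).** Let $\Gamma\ge1$. If $q=\lfloor J^{c_2/\Gamma}\rfloor\ge2$, there is a $(q,1/4,\Gamma)$-obstruction on $\mathcal X=\mathbb R^{q\times J}$ for which (ii) holds even with Euclidean attacks. There is also a finite $(q,1/4,\Gamma)$-obstruction.

The proofs are in Appendices A.2 and A.3. To reach the sharp exponent, the attack moves every row adaptively: it promotes the unsafe row while suppressing the others.

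### 4.2 Lower Bounds

For $\Gamma\ge1$, set
$$\Lambda(J,\Gamma)=c_0\max\Big\{\frac{J^{1/k}}{k^9\log^3J},\ J^{c_2/\Gamma}\Big\},\qquad k=\lfloor\Gamma/4\rfloor+1 .$$
Both theorems below assume $\Lambda=\Lambda(J,\Gamma)>1$. They hold for binary classification and for squared-loss regression on $[0,1]$, with no fees.

**Definition 4.4 (Invariant Convex Surrogate).** Let $V$ be a convex subset of any real vector space. A loss $\Phi(g,x,c)$ on score functions $g:\mathcal X\to V$ is an *invariant convex surrogate* if it is convex in $g$ and $\Phi(g\circ\iota,x,c)=\Phi(g,\iota(x),c)$ for every bijective isometry $\iota$ of $\mathcal X$.

Invariance holds whenever the loss is built from $g(x)$ and from suprema or infima over balls around $x$. Examples are adversarial cross-entropy, the smooth logistic surrogates for classification and routing of Montreuil et al. (2025a,b), and the losses of Section 5.

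**Theorem 4.5 (Limit of Convex Surrogates).** There are a finite metric space, a radius $\gamma$, a distribution and $\varepsilon>0$ with $\mathcal E^B_{\Gamma\gamma}\le\varepsilon$ and the following property. For every invariant convex surrogate $\Phi$ and every $g$, some $\bar g$ satisfies
$$\mathcal E_\Phi(\bar g)\le\mathcal E_\Phi(g)\qquad\text{and}\qquad \mathcal E_\gamma(\psi\circ\bar g)\ge\Lambda\varepsilon\quad\text{for every }\psi:V\to\mathcal A .$$
With $c_0J^{c_2/\Gamma}>1$ in place of $\Lambda$, the same holds on the whole of $(\mathbb R^d,\ell_p)$, for some $d$ and every $p\in[2,\infty]$.

So some minimizing sequence fails under every decision rule, including rules that are randomized or fitted to the distribution. The proof is in Appendix A.4. The next theorem, proved in Appendix A.5, shows that giving up convexity or invariance does not help.

**Theorem 4.6 (Limit of Efficient Algorithms).** Fix $J$ and $\Gamma$. For some $\varepsilon>0$, gap Unique Games reduces in polynomial time to the following problem: given a finite metric space, a radius $\gamma$ and a distribution, distinguish
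$$\mathcal E^B_{\Gamma\gamma}\le\varepsilon\qquad\text{from}\qquad\mathcal E^B_\gamma>\Lambda\varepsilon .$$

The problem is therefore NP-hard under the Unique Games Conjecture (Khot, 2002), of which a proof appears in a recent preprint (OpenAI, 2026). None of our other theorems depends on this conjecture.

**Remark 2.** A finite metric space embeds isometrically in $(\mathbb R^d,\ell_\infty)$. Letting attacks range over all of $\mathbb R^d$ can only increase $\mathcal E^B_\gamma$. Conversely, extend a policy to $\mathbb R^d$ by nearest points. Its risk at radius $\Gamma\gamma$ is then at most the original risk at radius $2\Gamma\gamma$. So Theorem 4.6 holds for unrestricted $\ell_\infty$ attacks with factor $\Lambda(J,2\Gamma)$.

## 5 DEFENDING WITH OPTIMAL GUARANTEES

### 5.1 Classification Setting

#### 5.1.1 Surrogate and Decision Rule

Let $N=K+J$ and let $g:\mathcal X\to[0,1]^N$ score the actions. Write
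$$g_j^+(x)=\sup_{B(x,\gamma)}g_j,\qquad g_j^-(x)=\inf_{B(x,\gamma)}g_j .$$

**Definition 5.1 (Overlap Surrogate).**
$$\Phi(g,x,c)=\sum_{j\in\mathcal A}c(j)\,g^+_j(x)+\Big(1-\sum_{j\in\mathcal A}g^-_j(x)\Big)_+ .$$
Draw independent standard exponential variables $\xi_j$ once, and set $h_{g,\xi}(x)=\arg\max_j g_j(x)/\xi_j$, breaking ties by index.

The first term is the outcome-wise loss with scores in place of indicators. The second asks that one unit of score mass survive all attacks. It replaces the usual constraint that scores sum to one. The loss is convex in $g$ and needs $2N$ inner optimizations per example. On a finite input space, minimizing it is a linear program. Once $\xi$ is drawn, the policy is deterministic and is known to the adversary.

#### 5.1.2 Theoretical Guarantees

Let $C_k(N)=2(N+1)^{1/k}-1$.

**Theorem 5.2 (Gap-Free Bound).** For every metric space, distribution, radius $\gamma$, score function $g$ and integer $k\ge1$,
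$$\mathbb E_\xi\,\mathcal E_\gamma(h_{g,\xi})\ \le\ \mathcal E_\Phi(g)\ \le\ C_k(K+J)\,\mathcal E^B_{(4k-2)\gamma}+\big(\mathcal E_\Phi(g)-\mathcal E^*_\Phi\big).$$

The proof is in Appendix A.6. The surrogate does not depend on $k$, so one trained model satisfies all these bounds. For $\epsilon\in(0,1]$, the factor is at most $1+\epsilon$ at slack $O(\epsilon^{-1}\log N)$.

### 5.2 Regression and Many Classes

#### 5.2.1 Surrogate and Decision Rule

In regression there are infinitely many actions, so we treat the predictor as a single agent, indexed by 0. It outputs a finitely supported measure $\nu(x)$ on $\mathcal Z$ with total mass $g_0(x)\le1$.

A *$\kappa$-center* assigns to each nonzero such measure a point $\operatorname{ctr}(\nu)\in\mathcal Z$ with
$$\nu\{z:L(z,y)\ge L(\operatorname{ctr}(\nu),y)\}\ \ge\ \nu(\mathcal Z)/\kappa\qquad\text{for all }y.$$
In classification, the mode is a 2-center. In regression, a centerpoint is an $(m+1)$-center (Fact 5 in Appendix A.1). For $m=1$ this is a median.

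**Definition 5.3 (Pooled Overlap Surrogate).** For $g=(\nu,g_1,\dots,g_J)$, let
$$\Phi_\kappa(g,x,c)=\kappa\int_0^1\sup_{x'\in B(x,\gamma)}\nu(x')\{z:c(z)>t\}\,dt+\sum_{j=1}^Jc(j)\,g_j^+(x)+\Big(1-\sum_{j=0}^Jg_j^-(x)\Big)_+ .$$
The policy $h_{g,\xi}$ selects the agent $\arg\max_{0\le j\le J}g_j(x)/\xi_j$. If agent 0 is selected, it predicts $\operatorname{ctr}(\nu(x))$, or any fixed value if $\nu(x)=0$.

This loss is jointly convex in the predictor and the router.

#### 5.2.2 Theoretical Guarantees

**Theorem 5.4 (Gap-Free Bound with a Learned Predictor).** For every metric space, distribution, radius $\gamma$, score function $g$ and integer $k\ge1$,
$$\mathbb E_\xi\,\mathcal E_\gamma(h_{g,\xi})\ \le\ \mathcal E_{\Phi_\kappa}(g)\ \le\ \kappa\,C_k(J+1)\,\mathcal E^B_{(4k-2)\gamma}+\big(\mathcal E_{\Phi_\kappa}(g)-\mathcal E^*_{\Phi_\kappa}\big).$$

The proof is also in Appendix A.6. Combining this theorem with Theorem 4.5 gives our main result.

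**Corollary 5.5 (Optimal Trade-off).** For classification or scalar regression, let $C^*(J,\Gamma)$ be the best factor at slack $\Gamma$ that invariant convex surrogates guarantee in the limit, on all instances and along all minimizing sequences.

1. For fixed $k$ and $4k-2\le\Gamma<4k$,
$$\Omega(J^{1/k}/\log^3J)\le C^*(J,\Gamma)\le O(J^{1/k}).$$
2. Uniformly in $\Gamma\ge2$, up to universal constant factors, $C^*(J,\Gamma)=J^{\Theta(1/\Gamma)}$. In particular, $C^*$ stays bounded as $J\to\infty$ if and only if $\Gamma=\Omega(\log J)$.

For classification on finite input spaces, Theorem 4.6 gives the same two conclusions for randomized polynomial-time algorithms, provided that Unique Games is NP-hard and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 6 CONCLUSION

Under attack, the price of tractable deferral grows polynomially with the number of experts, and the benchmark radius sets the exponent. The overlap surrogate attains the optimal exponent $1/k$ on every interval $4k-2\le\Gamma<4k$.

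Some questions remain. For $4k\le\Gamma<4k+2$, we only place the exponent between $1/(k+1)$ and $1/k$. The sharp lower bound uses general metric spaces. For unrestricted $\ell_p$ attacks with $p\ge2$, we determine the exponent only up to a constant. Finally, our results concern population risks with exact inner optimization. We do not address sample complexity or report experiments.

## A Appendix

### A.1 Definitions and Known Results

Besides the Efron–Stein and Pinsker inequalities, we use the following facts.

**Fact 1 (Shearer's inequality).** Let $Q$ be a product law and $P$ any law on the same finite product space. Let $U$ contain each coordinate independently with probability $\theta$. Then the marginals on $U$ satisfy $\mathbb E_U\,\mathrm{KL}(P_U\|Q_U)\le\theta\,\mathrm{KL}(P\|Q)$.

**Fact 2 (Witsenhausen, 1975).** Let $(X_j,Y_j)$ be independent pairs of bits with $\operatorname{Cov}(X_j,Y_j)^2\le\rho\operatorname{Var}X_j\operatorname{Var}Y_j$. Then $\operatorname{Var}\mathbb E[f(X)\mid Y]\le\rho\operatorname{Var}f(X)$ for every $f$. The hypothesis holds if $Y_j\le X_j$ and $\mathbb EY_j\le\rho\,\mathbb EX_j$.

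**Fact 3 (Talagrand's inequality, in the form of Maurey, 1991).** Let $x$ have independent entries with density $\frac12e^{-|t|}$. For a closed set $A$ and $t>0$,
$$\mathbb P(x\notin A+6\sqrt t\,B_2+9t\,B_1)\le e^{-t}/\,\mathbb P(x\in A),$$
where $B_1$ and $B_2$ are the closed unit balls of $\ell_1$ and $\ell_2$.

**Fact 4 (from Dinur et al., 2009, Theorem 3.1).** Let $\mathsf M$ be a symmetric Markov operator on a finite set $\Theta$ whose nontrivial eigenvalues have modulus below 1, and let $\epsilon>0$. There are $t\in\mathbb N$ and $\delta_0>0$ such that the following holds for all $R$. If $F,G:\Theta^R\to[0,1]$ have means at least $\epsilon$ and $\langle G,\mathsf M^{\otimes R}F\rangle=0$, then some coordinate has degree-$t$ influence at least $\delta_0$ on both. Each such function has at most $t/\delta_0$ coordinates of degree-$t$ influence at least $\delta_0$. We call these coordinates *influential*.

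**Fact 5 (Rado, 1946).** A nonzero finitely supported measure on $\mathbb R^m$ has a *centerpoint* in the convex hull of its support: every closed halfspace containing it has at least a $1/(m+1)$ share of the mass.

To see that a centerpoint is an $(m+1)$-center, consider the support points with strictly smaller loss. By convexity, their convex hull excludes the centerpoint. Some closed halfspace therefore contains the centerpoint and none of them.

**Unique Games.** An instance is a multigraph whose oriented edges $ww'$ carry permutations $\pi$ of $[R]$, with reverse edges carrying the inverse. A labeling $\sigma$ satisfies the edge if $\pi(\sigma(w))=\sigma(w')$. The *value* is the largest fraction of edges that a labeling satisfies. The conjecture states that for all $\eta,\delta>0$ there is $R$ for which it is NP-hard to distinguish bipartite instances of value at least $1-\eta$ from those of value at most $\delta$.

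### A.2 Proof of Proposition 4.2

**Parameters.** Set
$$n=32k,\quad \gamma=\frac n4+2,\quad\theta=\frac1{8k^2\log 4q},\quad\rho=\frac1{64k^2q},\quad\lambda=\frac{2n}{\theta\rho},\quad\alpha=\frac1{288k^2n^2}.$$
Then $\alpha\ge2^{-19}k^{-4}$ and $(4k-1)\gamma=kn-2$. For $0\le t<kn$, let $w_t=\lambda^{\lfloor t/n\rfloor-k}/n$. These weights are nondecreasing, and $q\sum_tw_t\le2q/\lambda\le1/2$.

For small $c_1$, we have $\lambda=2^{15}k^5q\log4q\le2^{15}c_1J^{1/k}/\log^2J$. Also $(n/\theta)\log(q/\alpha)=O(k^3\log^2J)$. Hence $\lambda^k(n/\theta)\log(q/\alpha)\le J$ if $c_1$ is small enough, which means
$$q\exp(-\theta w_0J)\le\alpha. \tag{1}$$

Let $\Omega=\{v\in\mathbb R_+^J:\min_jv_j=0\}$, and let $\chi(v)$ be the index of the first zero of $v$. Let $\mathcal X$ consist of the matrices in $\Omega^q$ with entries in $\frac12\mathbb Z\cap[0,kn]$.

**States.** Each expert $j$ independently receives a state $a_j$. For $s\in[q]$ and $0\le t<kn$, the state is $(s,t)$ with probability $w_t$, and we then say that $j$ *belongs to row $s$*. With the remaining probability, the state is a symbol $o$. Define the row vector $a^s$ by $a^s_j=t$ if $a_j=(s,t)$, and $a^s_j=kn$ if $j$ does not belong to row $s$.

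**Roundings.** A *rounding* of $a^s$ is a vector $b$ with $b_j=(\beta_j-\frac12)_+\,n$, where, for $0\le i<k$,
$$\beta_j\in\{i,i+1\}\ \text{ if }a^s_j=in,\qquad\beta_j=i+1\ \text{ if }in<a^s_j<(i+1)n,\qquad\beta_j=k\ \text{ if }a^s_j=kn.$$
Every rounding satisfies $\|b-a^s\|_\infty\le n/2$. The *random rounding* makes each choice independently and takes the lower value with probability $\theta$.

**Blurring.** Given a row $r$, let $a^{-r}$ be $a$ with all states in row $r$ replaced by $o$. Obtain $\tilde a$ from $a^{-r}$ by moving each state independently:

- $(s,t)$ with $t\ge1$ moves to $(s,t)$ or $(s,t-1)$ with equal probability;
- $(s,0)$ stays;
- $o$ moves to $(s,kn-1)$ with $s\ne r$ uniform.

Then $\|\tilde a^s-a^s\|_\infty\le1$ for $s\ne r$.

**The distribution.** Draw $a$ and a uniform row $r$. Let $x^r$ be the random rounding of $a^r$, and let $x^s=\tilde a^s$ for $s\ne r$. Let
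$$T=\{j:\tilde a_j=(s,kn-1)\text{ for some }s\}.$$
Thus $T$ contains every expert that belongs to row $r$ or has state $o$. Call the example *degenerate* if some row of $x$ has no zero. By (1), this has probability at most $\alpha$. The obstruction uses the law of $(x,T)$ conditioned on being nondegenerate, which is invariant under row permutations.

For (i), let $s\ne r$ and $j\in T$. Then $x^s_j\ge kn-1>(4k-1)\gamma$. No vector within $(4k-1)\gamma$ of $x^s$ vanishes at $j$, so row $s$ is safe.

For (ii), fix a policy $h$ invariant under row permutations, and work with the unconditioned law. Let $F_r$ indicate that the example generated with row $r$ is degenerate or has adversarial loss 1. It is a function of $(x^r,\tilde a)$, and $\mu=\mathbb EF_r$ does not depend on $r$. It suffices to show $\mu\ge2\alpha$. Define
$$\bar F_r=\mathbb E[F_r\mid\tilde a],\qquad\Delta_r=\mathbb E[F_r\mid a^r,\tilde a]-\bar F_r,\qquad G_r=\mathbb E[\bar F_r\mid a].$$
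The rounding depends on $a$ only through $a^r$, so
$$\mathbb E[F_r\mid a]=G_r+\mathbb E[\Delta_r\mid a]. \tag{2}$$
We show that the left side equals 1 for some $r$, that $\Delta_r$ is rarely large, and that $\max_rG_r$ is small if $\mu$ is small.

**Step 1: for every $a$, some $r$ has $\mathbb E[F_r\mid a]=1$.**

Let $\mathcal B_s$ be the set of roundings of $a^s$ that lie in $\Omega$. If some $\mathcal B_r$ is empty, the example generated with $r$ is always degenerate, and we are done.

Otherwise, each tuple $(b^s)_s\in\prod_s\mathcal B_s$ defines a matrix $u$ with rows $u^s=(a^s+b^s)/2$. It lies in $\mathcal X$, because $b^s_j=0$ forces $a^s_j=0$. Say that row $r$ *wins* the tuple if the expert $h(u)$ belongs to row $r$ or has state $o$. Every tuple has a winner.

Suppose that each row $r$ had some $b^r\in\mathcal B_r$ with which it wins no tuple. The tuple formed by these choices would have no winner. Hence there is a row $r$ such that every $b\in\mathcal B_r$ extends to a tuple that $r$ wins.

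Take any nondegenerate example generated from $a$ and this $r$. Extend $b=x^r$ to a tuple that $r$ wins. The resulting $u$ satisfies $\|u-x\|_\infty\le n/4+1<\gamma$ and $h(u)\in T$. So $F_r=1$.

**Step 2: $\mathbb P(\Delta_r>1/2)\le1/(4q)$.**

Condition on $\tilde a$ throughout this step. The entries $a^r_j$ remain independent. For $j\notin T$ they equal $kn$. For $j\in T$, the probabilities of the values $t<kn$ are proportional to $w_t$.

For $0\le i<k$, let $P_i=\{j:a^r_j<in\}$ and $Q_i=\{j:a^r_j=in\}$. Realize the random rounding with independent sets $U_0,\dots,U_{k-1}$, each containing every expert independently with probability $\theta$, so that
$$S_i:=\{j:\beta_j\le i\}=P_i\cup(Q_i\cap U_i),\qquad S_k=[J].$$
Put
$$M_i=\mathbb E[F_r\mid S_i,\dots,S_k],\qquad\mathcal G_i=(P_i,S_{i+1},\dots,S_k),\qquad W_i=\mathbb E[M_i\mid\mathcal G_i].$$
Then $M_0=F_r$ and $M_k=\bar F_r$. The event $H=\{\Delta_r>1/2\}$ is determined by $a^r$. Suppose that its probability $p$ exceeds $1/(4q)$. Telescoping gives
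$$\frac12<\mathbb E[M_0-M_k\mid H]=\sum_{i<k}\mathbb E[M_i-W_i\mid H]+\sum_{i<k}\mathbb E[W_i-M_{i+1}\mid H]. \tag{3}$$

*First sum.* Given $\mathcal G_i$, the indicator vector of $Q_i$ has a product law. Consider its law given both $\mathcal G_i$ and $H$. By the chain rule, the divergence of this law from the product law is at most $\log(1/p)$, on average over $\mathcal G_i$ given $H$.

The set $U_i$ is independent of $(\mathcal G_i,Q_i,H)$. By Fact 1, restricting both laws to $U_i$ reduces the average divergence to at most $\theta\log(1/p)$. Now $M_i$ is a $[0,1]$-valued function of $\mathcal G_i$ and $Q_i\cap U_i$, and $W_i$ is its mean under the product law. Pinsker's and Jensen's inequalities give
$$\mathbb E[M_i-W_i\mid H]\le\sqrt{\theta\log(1/p)/2}\le\frac1{4k}.$$

*Second sum.* Given $S_{i+1},\dots,S_k$, the pairs $(\mathbf 1\{j\in S_i\},\mathbf 1\{j\in P_i\})$ are independent. We have $P_i\subseteq S_i\subseteq S_{i+1}$, and for $j\in T$,
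$$\frac{\mathbb P(j\in P_i)}{\mathbb P(j\in S_i)}\le\frac{2\lambda^{i-1-k}}{\theta\lambda^{i-k}/n}=\rho .$$
Conditioning on $j\in S_{i+1}$ leaves this ratio unchanged. Both indicators vanish if $j\notin S_{i+1}$ or $j\notin T$. Fact 2 gives $\mathbb E(W_i-M_{i+1})^2\le\rho$. By Cauchy–Schwarz,
$$\mathbb E[W_i-M_{i+1}\mid H]\le\sqrt{\rho/p}\le\frac1{4k}.$$

The right side of (3) is thus at most $1/2$, a contradiction.

**Step 3: $\mathbb E\max_rG_r\le3kn\sqrt\mu$.**

We first study the blurring of one expert. Let $\phi$ be a function of $\tilde a_j$, and let $\phi'=\mathbb E[\phi\mid a^{-r}_j]$. For $s\ne r$, set $\phi(s,kn)=\phi'(o)$, and let $d_{s,t}=\phi(s,t)-\phi(s,t-1)$ for $1\le t\le kn$. Also set $w_{kn}=\mathbb P(a_j^{-r}=o)/(q-1)$, which is at least $w_{kn-1}$. Computing the conditional variance at each state gives
$$\mathbb E\phi^2-\mathbb E\phi'^2=\mathbb E\operatorname{Var}(\phi\mid a_j^{-r})\ge\frac14\sum_{s\ne r}\sum_{t=1}^{kn}w_t\,d_{s,t}^2 .$$
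On the other hand, $|\phi'(s,t)-\phi'(o)|\le\sum_{t'\ge\max(t,1)}|d_{s,t'}|$. By Cauchy–Schwarz and the monotonicity of the weights,
$$\mathbb E(\phi'-\phi'(o))^2\le(kn)^2\sum_{s\ne r}\sum_{t=1}^{kn}w_t\,d_{s,t}^2\le4(kn)^2\big(\mathbb E\phi^2-\mathbb E\phi'^2\big). \tag{4}$$

We now pass to all experts. The variable $G_r$ is a function of $a^{-r}$. Let $G_r^{j}$ be its value after $a_j$ is reset to $o$. Let
$$f_j=\mathbb E[\bar F_r\mid a^{-r}_1,\dots,a^{-r}_j,\tilde a_{j+1},\dots,\tilde a_J],$$
so that $f_0=\bar F_r$ and $f_J=G_r$. Apply (4) to $f_{j-1}$ in coordinate $j$, and then Jensen's inequality in the later coordinates. This gives $\mathbb E(G_r-G_r^j)^2\le4(kn)^2(\mathbb Ef_{j-1}^2-\mathbb Ef_j^2)$. Summing over $j$,
$$\sum_j\mathbb E(G_r-G_r^j)^2\le4(kn)^2\,\mathbb E\bar F_r^2\le4(kn)^2\mu. \tag{5}$$

For $r\ne s$, let $a^{-rs}$ be $a$ with the states in both rows replaced by $o$. Swapping rows $r$ and $s$ preserves the law of $a$ and fixes $a^{-rs}$. Because $h$ is invariant, the swap exchanges $G_r$ and $G_s$. So these two variables have the same conditional mean and variance given $a^{-rs}$. The Efron–Stein inequality, applied conditionally on $a^{-rs}$, gives
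$$\mathbb E(G_r-G_s)^2\le4\,\mathbb E\operatorname{Var}(G_r\mid a^{-rs})\le4\sum_j\mathbb E\big[(G_r-G_r^j)^2\,\mathbf 1\{j\text{ belongs to row }s\}\big].$$
Let $\bar G=q^{-1}\sum_rG_r$. Each expert belongs to at most one row, so (5) gives
$$\mathbb E\sum_r(G_r-\bar G)^2=\frac1{2q}\sum_{r\ne s}\mathbb E(G_r-G_s)^2\le8(kn)^2\mu .$$
Since $\mathbb E\bar G=\mu$ and $kn\ge32$, we obtain $\mathbb E\max_rG_r\le\mu+kn\sqrt{8\mu}\le3kn\sqrt\mu$.

**Conclusion.** By Step 1 and (2),
$$1\le\max_rG_r+\frac12+\sum_r\mathbb P(\Delta_r>1/2\mid a).$$
Take expectations and apply Steps 2 and 3. This gives $1/4\le3kn\sqrt\mu$, that is, $\mu\ge2\alpha$. ∎

### A.3 Proof of Proposition 4.3

Let $\Omega=\mathbb R^J$, and let $\chi(v)$ be the first index maximizing $v$. Put $\gamma=15\log(4q)+2$ and $\varrho=\Gamma\gamma+1$. If $c_2$ is small and $q\ge2$, then $J$ is large, $q\le J^{1/10}$ and $4\varrho\le\frac18\log J$.

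Write $N_t(v)=\{j:v_j\ge\max_iv_i-t\}$. Then
$$\|v-v'\|_\infty\le\varrho\quad\Longrightarrow\quad\chi(v')\in N_{2\varrho}(v)\subseteq N_{4\varrho}(v'). \tag{6}$$
Draw $x\in\mathbb R^{q\times J}$ as in Fact 3 and an independent uniform row $r$. Let $T=[J]\setminus\bigcup_{s\ne r}N_{2\varrho}(x^s)$. By (6), every row other than $r$ is safe.

The probability that some row has maximum below $\frac78\log J$ is at most $q\exp(-J^{1/8}/2)$. The probability that some column has two entries of at least $\frac34\log J$ is at most $q^2J^{-1/2}$. So the sets $N_{4\varrho}(x^s)$ are pairwise disjoint with probability at least $1/2$.

For an invariant policy $h$, let
$$A_r=\{u:h(u)\notin N_{4\varrho}(u^s)\text{ for all }s\ne r\}.$$
These sets cover the event of disjointness. Their closures have equal probability by symmetry, so each has probability at least $1/(2q)$. Apply Fact 3 with $t=\log4q$. With probability at least $1/2$, some $u\in A_r$ has $\|u-x\|_2<\gamma-1$. Then $h(u)\in T$ by (6), which proves (ii).

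For the finite version, choose an integer $M$ with $\mathbb P(\|x\|_\infty>M)\le1/4$. Let $\Pi$ round each entry to a nearest integer and clip it to $[-M,M]$. Use the range of $\Pi$ as input space, and the law of $(\Pi x,T)$ given $\|x\|_\infty\le M$. Property (i) persists because $\varrho=\Gamma\gamma+1$. For (ii), apply the argument above to $h\circ\Pi$ and use $\|\Pi u-\Pi x\|_\infty\le\|u-x\|_\infty+1$. The risk is at least $1/2-1/4$. ∎

### A.4 Proof of Theorem 4.5

We begin with three preparations that Appendix A.5 also uses.

**Choice of obstruction.** We have $\lfloor\Gamma\rfloor\le4k-1$. If $c_0$ is small and $\Lambda>1$, Propositions 4.2 and 4.3 therefore give a finite $(q,\alpha,\lfloor\Gamma\rfloor)$-obstruction with $\alpha q\ge100\Lambda$.

**Hop metric.** Given a graph, use its shortest-path distance truncated at $\lfloor\Gamma\rfloor+1$. Choose a rational $\gamma^\circ\in(1,2)$ with $\Gamma\gamma^\circ<\lfloor\Gamma\rfloor+1$. The balls of radii $\gamma^\circ$ and $\Gamma\gamma^\circ$ consist of the points within 1 and $\lfloor\Gamma\rfloor$ hops, respectively.

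**Adding predictions.** Let $y\in\{0,1\}$ be uniform and independent of $(x,T)$. Let expert $j$ answer $1-y$ if $j\in T$, and $y$ otherwise. This realizes the costs $\mathbf 1\{j\in T\}$ under both the 0–1 loss and the squared loss.

Given a policy $h$, let $h'$ replace each prediction by deferral to expert 1. If $h$ predicts somewhere in the ball around $x$, its expected loss given $(x,T)$ is at least $1/4$. Otherwise $h$ and $h'$ have the same loss. So the risk of $h$ is at least a quarter of the risk of $h'$. If $h$ is invariant under row permutations, so is $h'$.

**Proof of the theorem.** Join two points of the obstruction when their distance is below its radius, and use the hop metric with radius $\gamma^\circ$. The policy $\chi(x^1)$ has risk at most $\varepsilon=1/q$ at radius $\Gamma\gamma^\circ$.

Each row permutation $\iota$ is an isometry that preserves the distribution, so $\mathcal E_\Phi(g\circ\iota)=\mathcal E_\Phi(g)$. Let $\bar g$ be the average of $g\circ\iota$ over all row permutations. By convexity, $\mathcal E_\Phi(\bar g)\le\mathcal E_\Phi(g)$. Every $\psi\circ\bar g$ is invariant, so its risk is at least $\alpha/4\ge\Lambda\varepsilon$.

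On $\mathbb R^{q\times J}$, use Proposition 4.3 directly. Row permutations are $\ell_p$ isometries, and for $p\ge2$ the $\ell_p$ ball lies between the $\ell_2$ and $\ell_\infty$ balls of the same radius. ∎

### A.5 Proof of Theorem 4.6

A ball of radius $\Gamma\gamma$ spans several constraints of the game. We therefore need a degree bound that does not depend on the completeness. The next lemma is the standard degree reduction, in zig-zag form (Reingold et al., 2002).

**Lemma A.1.** For every $\delta>0$ there are $D$ and a polynomial-time map from bipartite Unique Games to $D$-regular Unique Games. The map never decreases the value and increases it by at most $\delta/2$.

*Proof.* The new vertices are the half-edges $(w,e)$. On the half-edges at each $w$, place a $D_0$-regular expander whose walk has nontrivial eigenvalues of modulus at most $\delta/4$. Here $D_0$ depends only on $\delta$. Let $\mathsf P$ be the combined walk. A new edge takes a step of $\mathsf P$, crosses an old edge, and takes another step of $\mathsf P$. It carries the permutation of the crossed edge. The degree is $D=D_0^2$. Giving $(w,e)$ the label of $w$ preserves the fraction of satisfied edges.

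Conversely, encode a new labeling as a map $f$ from half-edges to basis vectors of $\mathbb R^R$, so that $\|f\|=1$ under the uniform measure. It satisfies a fraction $\langle\mathsf Pf,\mathsf{SP}f\rangle$ of the edges, where the isometry $\mathsf S$ crosses the edge and permutes coordinates. Let $\bar f$ be the average of $f$ at each old vertex. Since $\|\mathsf Pf-\bar f\|\le\delta/4$, this fraction is at most $\langle\bar f,\mathsf S\bar f\rangle+\delta/2$. The first term is the expected fraction of old edges satisfied by labels drawn independently from $\bar f$. ∎

**The gadget.** Take the finite obstruction of Appendix A.4, with radius $\gamma$. Perturb its probabilities to be rational without changing the support. Then (i) still holds, and (ii) holds with $\alpha'=\alpha/2$.

By finiteness, there is $\tau>0$ such that all distances in $\mathcal X$ below $\gamma$ are below $\gamma-\tau$. Choose an integer $M\ge1$ such that all entries have modulus at most $M\tau$.

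Let $\Theta$ be the tree formed by a root and $q$ paths. Its other vertices are $(s,t)$, for $s\in[q]$ and depth $1\le t\le qM$. Let $\mathsf M=I-\mathsf L/(2q)$, where $\mathsf L$ is the Laplacian of $\Theta$. This operator satisfies the hypothesis of Fact 4, which we apply with $\epsilon=1/J$. For $u\in\mathcal X$, define $e_u:\Theta\to\Omega$ by
$$e_u(\text{root})=0,\qquad e_u(s,t)=\min(1,t/M)\,u^s .$$
If $\|u-x\|_\infty<\gamma$ and $\mathsf M(\vartheta,\vartheta')>0$, then
$$\|e_x(\vartheta)-e_u(\vartheta')\|_\infty<\gamma. \tag{7}$$
Let $\Omega_0$ be the finite set of all values of the maps $e_u$. We apply these maps to $\Theta^R$ coordinatewise.

**The instance.** Start from a $D$-regular game that has value at least $1-\eta$ or at most $\delta$. The input points are the pairs $(w,\omega)$, where $w$ is a vertex and $\omega\in\Omega_0^R$. Join $(w,\omega)$ to $(w',\omega')$ if some edge $ww'$ with permutation $\pi$ has $\|\omega_i-\omega'_{\pi(i)}\|_\infty<\gamma$ for all $i$. Use the hop metric with radius $\gamma^\circ$.

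To draw an example, choose $w$ and $\vartheta\in\Theta^R$ uniformly, and draw $(x,T)$ from the obstruction. The input is $(w,e_x(\vartheta))$ and the costs are $\mathbf 1\{j\in T\}$. For fixed $R$, the construction takes polynomial time.

The constants are chosen in this order. The soundness argument fixes $\delta$ in terms of the gadget alone. Lemma A.1, applied to games of soundness $\delta/2$, then fixes $D$. Finally, we take $\eta\le1/(qD(D+1)^\Gamma)$.

**Completeness.** Let $\sigma$ satisfy a $1-\eta$ fraction of the edges, and set $h(w,\omega)=\chi(\omega_{\sigma(w)})$. At most a fraction $\eta D(D+1)^\Gamma\le1/q$ of the vertices lie within $\lfloor\Gamma\rfloor$ steps of an endpoint of a violated edge.

Let $w$ be any other vertex. By the triangle inequality, every $(w',\omega')$ within $\lfloor\Gamma\rfloor$ hops of $(w,\omega)$ satisfies
$$\|\omega'_{\sigma(w')}-\omega_{\sigma(w)}\|_\infty<\lfloor\Gamma\rfloor\gamma .$$
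So the loss is zero if $\omega_{\sigma(w)}$ is a safe row of $x$. This fails only if $\vartheta_{\sigma(w)}$ has depth below $M$ or lies on the path of the unsafe row. Each event has probability at most $1/q$. Hence $\mathcal E^B_{\Gamma\gamma^\circ}\le3/q$.

**Soundness.** Suppose that a policy $h$ with values in $[J]$ has risk at most $\alpha'/4$ at radius $\gamma^\circ$. For $u\in\mathcal X$, let $h_w(u)$ be the most frequent value of $h(w,e_u(\vartheta))$ over $\vartheta$, with ties broken by index. The law of $e_u(\vartheta)$ is unchanged by permuting the rows of $u$, so $h_w$ is an invariant policy on $\mathcal X$. Define two families of indicator functions on $\Theta^R$:

- $F_{w,u}(\vartheta)$ indicates that $h(w,e_u(\vartheta))=h_w(u)$. Its mean is at least $1/J$.
- $G_{w,x,T}(\vartheta)$ indicates that the example given by $(w,x,T,\vartheta)$ has adversarial loss zero.

Draw a uniform oriented edge $ww'$ and an independent pair $(x,T)$. By (ii), with probability at least $\alpha'$ there is $u\in\mathcal X$ with $\|u-x\|_\infty<\gamma$ and $h_{w'}(u)\in T$. By Markov's inequality, $G_{w,x,T}$ has mean at least $1/2$ except with probability $\alpha'/2$. So at least an $\alpha'/2$ fraction of the edges admit a triple $(x,T,u)$ with both properties.

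Fix such an edge and triple. If $\mathsf M(\vartheta_i,\vartheta'_{\pi(i)})>0$ for all $i$, then (7) makes $(w,e_x(\vartheta))$ adjacent to $(w',e_u(\vartheta'))$. Therefore $G_{w,x,T}(\vartheta)F_{w',u}(\vartheta')=0$. By Fact 4, there is a coordinate $i$ influential for $G_{w,x,T}$ with $\pi(i)$ influential for $F_{w',u}$.

At each vertex $w$, list the coordinates influential for any $F_{w,u}$ or $G_{w,x,T}$. The lists have size at most $\ell=|\mathcal X|(2^J+1)t/\delta_0$, with $t$ and $\delta_0$ from Fact 4. This bound does not depend on $R$, $D$ or $\eta$. Choosing a uniform label from each nonempty list satisfies at least a fraction $\alpha'/(2\ell^2)$ of the edges in expectation. Fix $\delta$ below this number. Then, if the game has value at most $\delta$, every policy with values in $[J]$ has risk above $\alpha/8$.

Add predictions as in Appendix A.4. The two cases become $\mathcal E^B_{\Gamma\gamma^\circ}\le\varepsilon:=3/q$ and $\mathcal E^B_{\gamma^\circ}\ge\alpha/32>\Lambda\varepsilon$. ∎

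### A.6 Proofs of Theorems 5.2 and 5.4

We treat both theorems together. There are $N$ agents: the $K+J$ actions in Theorem 5.2, and the predictor together with the $J$ experts in Theorem 5.4. For Theorem 5.2, set $\kappa=1$ and omit everything about agent 0.

**The surrogate bounds the risk.** Fix an example, and put $B=B(x,\gamma)$ and $Z=\sum_ig_i^-(x)$. Write the surrogate as $S+(1-Z)_+$. If $Z=0$, it is at least 1 and so bounds the loss. Suppose that $Z>0$. We claim that for every agent $j$ and every $s\ge0$,
$$\mathbb P_\xi\big(\text{some }x'\in B\text{ selects }j\text{ and has }g_j(x')\le s\big)\le s/Z. \tag{8}$$
The event is empty if $s<g_j^-(x)$. Otherwise it implies $s/\xi_j\ge g_i^-(x)/\xi_i$ for all $i\ne j$. For independent exponential variables, this has probability
$$\frac{s}{s+\sum_{i\ne j}g_i^-(x)}\le\frac sZ .$$
These dominating events are jointly measurable in $\xi$ and the example, so $\mathbb E_\xi$ may be read as an outer expectation if necessary.

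Taking $s=g_j^+(x)$ shows that action $j$ is reachable with probability at most $g_j^+(x)/Z$. Next, suppose that $x'\in B$ selects agent 0 and that its prediction costs more than $t$. By the definition of a center,
$$g_0(x')\le\kappa\,\nu(x')\{z:c(z)>t\}\le s_t:=\kappa\sup_{x''\in B}\nu(x'')\{z:c(z)>t\}.$$
By (8), such a point exists with probability at most $s_t/Z$. Integrating over $t$ bounds the expected worst cost of a reachable prediction. Summing over the agents gives
$$\mathbb E_\xi\sup_{x'\in B}c(h_{g,\xi}(x'))\le\min(1,S/Z)\le S+(1-Z)_+ .$$
For $Z<1$, the last step uses $\min(1,S/Z)\le Z\cdot(S/Z)+(1-Z)\cdot1$. Averaging over examples proves the first inequality of each theorem.

**A robust policy gives good scores.** Fix any policy $h^*$, and let $A_j$ be the set where it uses agent $j$. Put $\lambda=(N+1)^{1/k}$ and
$$l_j(x)=\min\Big\{k,\Big\lceil\frac{d(x,A_j)}{4\gamma}\Big\rceil\Big\},\qquad w_j=\lambda^{k-l_j}-1,\qquad W=\sum_jw_j,\qquad\varphi_j=\frac{w_j}W,$$
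with $l_j=k$ if $A_j$ is empty. At every point some $l_j$ is zero, so $W\ge N$.

The ball $B(x,2\gamma)$ has diameter at most $4\gamma$, so each $l_j$ varies by at most 1 on it. Let $x_0$ minimize $W$ on this ball. A minimizer exists because $W$ takes finitely many values. On the ball we have $w_j\le\lambda w_j(x_0)+\lambda-1$, and hence
$$\sum_j\sup_{B(x,2\gamma)}\varphi_j\le\frac{\lambda W(x_0)+N(\lambda-1)}{W(x_0)}\le2\lambda-1=C_k(N). \tag{9}$$

Define the scores by $g_j(x')=\sup_{B(x',\gamma)}\varphi_j$. For $x'\in B(x,\gamma)$,
$$\varphi_j(x)\le g_j(x')\le\sup_{B(x,2\gamma)}\varphi_j . \tag{10}$$
The left inequality gives $\sum_jg_j^-(x)\ge1$, so the overlap penalty vanishes.

The function $\varphi_j$ is positive only within distance $4(k-1)\gamma$ of $A_j$. So whenever $g_j(x')>0$, we can choose $v_j(x')\in A_j$ at distance less than $(4k-3)\gamma$ from $x'$. For agent 0, let $\nu(x')$ place mass $g_0(x')$ on the prediction $h^*(v_0(x'))$.

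Let $\ell^*$ be the loss of $h^*$ on the example at radius $(4k-2)\gamma$. For $x'\in B(x,\gamma)$, the points $v_j(x')$ lie in $B(x,(4k-2)\gamma)$. Thus every action with positive mass somewhere in $B(x,\gamma)$ costs at most $\ell^*$. In particular, the integrand in Definition 5.3 vanishes for $t\ge\ell^*$. By (9) and (10), the surrogate is at most
$$\kappa\,\ell^*\sum_jg_j^+(x)\le\kappa\,C_k(N)\,\ell^* .$$
Take expectations and then the infimum over $h^*$. The optimal surrogate risk is at most $\kappa\,C_k(N)\,\mathcal E^B_{(4k-2)\gamma}$, which is the second inequality of each theorem. ∎
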